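# Specializing by Chance: A Sharp Width Threshold for Disjoint Router-Expert Training in MoEs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Mixture-of-Experts (MoE) can be trained disjointly: fit the experts under a frozen random router, then fit the router to the frozen experts. For a top-1 teacher with $m\le\sqrt d$ linear experts on $d$-dimensional Gaussian inputs, Farhat et al. state that a student of width $m$ trained this way has expected loss $\Omega(1)$. We determine the width $n$ at which the failure ends. For growing $m\le d$, there is a sharp threshold at
$$\log n=\sqrt{\tfrac12\,d\log m}.$$
Below it, no expert approaches a teacher expert, and for centered labels no router of any form improves on linear regression. Above it, every teacher expert is recovered and the loss vanishes. For fixed $m$, the transition occurs at $\log n\asymp\sqrt d$. We also find the limiting error of the best router for uncentered labels. The earlier loss bound holds when the label mean is bounded, and can fail otherwise.

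> **Paper Meta-Analysis Card**
>
> **Research genesis:** Mild over-parameterization rescues several MoE training schemes. We ask whether it rescues disjoint training.
>
> **Thought process:** The second stage may keep only the luckiest experts, so a lower bound must control all experts at once.
>
> **Methodology:** We compare every random routing cell with a shifted Gaussian.
>
> **What remains open:** The loss inside the transition window, and the effect of further stages.
>
> **Limitations:** Inputs are Gaussian, experts are linear, and both stages use the population loss.
>
> **Theoretical implications:** The joint objective vanishes at width $m$. Disjoint training needs width $\exp(\Theta(\sqrt{d\log m}))$ to recover the experts.

## 1 Introduction

In a Mixture-of-Experts [2], the router decides what each expert learns, and the experts decide which routing is useful. Training the two parts one after the other removes this feedback. Farhat et al. [1, Theorem 1] study the cost of doing so for top-1 routing and linear experts. They take student and teacher of equal width $m\le\sqrt d$ and impose an assumption on conditional Gaussian covariances. They then give $\Omega(1)$ lower bounds on the expected parameter error and the expected loss.

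Other work suggests that spare experts might remove the obstruction. On clustered inputs, Kawata et al. [3] obtain specialization with separate expert and router phases, and Candocia et al. [4] prove convergence of joint gradient EM with about $m\log m$ experts. Liao and Kyrillidis [5] use the same width for joint gradient flow with sigmoid routing and cubic experts. Makkuva et al. [6] decouple the problem differently, estimating the experts by moments. None of these works treats the procedure of [1] with spare experts, and we know of no stronger lower bound for it. We therefore ask: *"How many experts does disjoint training need before some of them specialize?"*

**Main hypothesis and contributions.** Under a frozen random router, specialization should be a large-deviation event. We confirm this and compute its exponent.

- We extend the failure of disjoint training to all $m\le d$ and all widths up to $\exp((1-o(1))\sqrt{d\log m/2})$ as $m\to\infty$. The result holds with high probability, allows arbitrary second-stage routers, and needs no auxiliary assumption.
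- We prove that disjoint training succeeds at every width beyond this threshold, so the constant in the exponent is optimal.
- We replace $\Omega(1)$ by an exact limit. We also show that a loss bound uniform in $m$ needs a further hypothesis, and that a bounded label mean suffices.

## 2 Background

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\hat v=v/|v|$ for the direction of a router vector, and $\gamma=\mathcal N(0,I_d)$. The norm $\|\cdot\|_p$ is that of $L^p(\gamma)$. The standard normal density, distribution function and tail are $\varphi,\Phi,\bar\Phi$. The constants $c,C>0$ are absolute, and $d$ exceeds an absolute constant. *With high probability* (w.h.p.) means with probability at least $1-C\exp(-d^c)$ over the initial router.

**Problem formulation.** Let $2\le m\le d$. The teacher consists of any two orthonormal lists $(v_\ell^\star)_{\ell\le m}$ and $(w_\ell^\star)_{\ell\le m}$, which form the columns of $V^\star$ and $W^\star$. For $x\sim\gamma$, the label is
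$$y=\langle w_\ell^\star,x\rangle\quad\text{on}\quad\mathcal C_\ell=\{x:\langle v_\ell^\star,x\rangle=\max_k\langle v_k^\star,x\rangle\}.$$
Rescaling the input covariance, as in [1], multiplies all losses by a common factor and leaves the trained weights unchanged.

The student has $n\ge m$ experts. Its initial router vectors $v_1,\dots,v_n\sim\gamma$ are independent; their common scale is irrelevant. They define the cells $R_j=\{x:\langle v_j,x\rangle=\max_k\langle v_k,x\rangle\}$. Disjoint training computes
$$\hat w_j\in\arg\min_w\mathbb E\big[\mathbf 1_{R_j}(\langle w,x\rangle-y)^2\big],\qquad 
\widehat{\mathcal L}=\inf_{v'_1,\dots,v'_n}\tfrac12\,\mathbb E\big(\langle\hat w_{\arg\max_j\langle v'_j,x\rangle},x\rangle-y\big)^2,$$
with ties broken by index. More generally, a *gate* is any measurable map $g$ from $\mathbb R^d$ to probability vectors on $[n]$. Its output is $f_g(x)=\sum_jg_j(x)\langle\hat w_j,x\rangle$.

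## 3 The Width Threshold of Disjoint Router-Expert Training

Put
$$b=\sqrt{2\log m},\qquad T=\sqrt{2\log n},\qquad\tau=\frac{2\log n}{\sqrt d}.$$
Let $\bar y=\mathbb Ey$, and let $w_0=\mathbb E[xy]$ be the linear regression vector. Let $a_j$ be the least-squares linear fit of $N(x)=|x|/\mathbb E|x|$ on $R_j$, with $a_j=0$ if the cell is null. The vectors $a_j$ do not depend on the teacher.

**Theorem 1.** *Suppose $\tau\le b$, and set*
$$\varepsilon=Cb^4\,\tau\,e^{-(b-\tau)^2/10}+Cd^{-c}.$$
*The following hold w.h.p.*

*(a)* $\big\|\max_{j\le n}|\langle\hat w_j-w_0-\bar y a_j,x\rangle|\big\|_2\le\varepsilon$.

*(b) For all $j,\ell$, we have $|\hat w_j-w_\ell^\star|\ge\kappa-\varepsilon$, where*
$$\kappa:=\min_\ell|w_0-w_\ell^\star|\ge\max\{c,\ 1-C\log m/\sqrt m\}.$$

*(c) If $\bar y=0$, every gate satisfies $\|f_g-\langle w_0,x\rangle\|_2\le\varepsilon$ and $\|f_g-y\|_2\ge c-\varepsilon$.*

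**Theorem 2.** *Suppose $\tau\ge b$, and set $\varepsilon'=Cb\,e^{-c(\tau-b)^2}+C\exp(-d^c)$. Then w.h.p.*
$$\max_\ell\min_j|\hat w_j-w_\ell^\star|\le\varepsilon'\qquad\text{and}\qquad\widehat{\mathcal L}\le Cb^2\varepsilon'^2 .$$

**Theorem 3.** *Consider any sequence of problems with $d\to\infty$, $\tau\le b$ and $\varepsilon\to0$.*

*(a) If $n\to\infty$, then in probability*
$$\inf_g\|f_g-y\|_2-\big\|\big(|y-\langle w_0,x\rangle|-|\bar y|\big)_+\big\|_2\longrightarrow0 .$$

*(b) If $\bar y$ stays bounded, then $\liminf\mathbb E\widehat{\mathcal L}>0$.*

*(c) If $W^\star=V^\star$ and $n=m$, then $\mathbb E\widehat{\mathcal L}\le C/\log m$.*

**Remarks:** Let $m\to\infty$. Then $\varepsilon\to0$ when $\tau\le b-C\sqrt{\log b}$, and $b\varepsilon'\to0$ when $\tau\ge b+C\sqrt{\log b}$. The transition therefore takes place at
$$\log n=\sqrt{\tfrac12d\log m}\ \pm\ O\big(\sqrt{d\log\log m}\big).$$
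For fixed $m$, Theorem 1 gives $\varepsilon\to0$ when $\log n=o(\sqrt d)$, and Theorem 2 gives vanishing loss when $\log n/\sqrt d\to\infty$.

If the two teacher lists are mutually orthogonal, then $\bar y=0$ and $w_0=\frac1m\sum_\ell w_\ell^\star$. Below the threshold, every gate then has loss $\frac12(1-\frac1m)+o(1)$. The zero predictor has loss $\frac12$.

In the setting of [1], where $n=m\le\sqrt d$, we have $\varepsilon\le Cd^{-c}$. Theorem 1(b) strengthens the parameter bound of [1] for every teacher, and Theorem 3(b) gives its loss bound for bounded $\bar y$. By Theorem 3(c), that loss bound cannot hold for all teachers with a constant independent of $m$. Proofs are in Appendix A.

## 4 Overview of the Proof

**Origin of the threshold.** Heuristically, conditioning on $R_j$ shifts $x$ by $T\hat v_j$. Alignment of a cell's mean with its generating vector was studied by Balanov et al. [7]. The largest of the $n$ overlaps $\langle\hat v_j,v_\ell^\star\rangle$ is about $T/\sqrt d$, so the best cell raises the $\ell$-th teacher score by $\tau$. That score must beat competitors whose maximum is about $b$.

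**Controlling every expert.** Near the threshold, a router can amplify errors in the weights by $T\ge d^{1/4}$. Showing that each error is $o(1)$ in Euclidean norm is therefore not enough. We first show that every cell behaves like its average over the other router vectors. We then use polynomial approximation to pass from the averaged cell to a shifted Gaussian. Finally, we bound the effect of the shift through $\ell_1$ estimates in the teacher's coordinates. Small widths are handled separately by a Wiener chaos expansion.

## 5 Broader impacts and limitations

**Broader impacts.** In this model, no polynomial number of spare experts can replace feedback from the router.

**Limitations.**

- *Optimization:* both stages are solved exactly on the population. We do not analyze gradient methods for the joint objective.
- *Number of stages:* the experts are not refitted after the router is trained.
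- *Critical window:* we locate the transition but do not compute the loss inside it.

## 6 Conclusions

Disjoint training recovers the teacher's experts once the random router already contains a favorable cell for each of them. For large $m$, this happens at width $\exp((1+o(1))\sqrt{d\log m/2})$. At smaller widths, the expert outputs depend on the teacher only through its best affine approximation, up to a vanishing error.

## A Missing Proofs from Section 3

Write $\theta=x/|x|$, and let $\sigma$ be its law. We use Gaussian and spherical concentration, and the Efron–Stein and bounded differences inequalities [10]. We also use the following standard facts.

**(F1)** For $k\ge2$ vectors with $|u_i|\le1$, we have $\|\max_i|\langle u_i,x\rangle|\|_p\le C_p\sqrt{\log k}$. The maximum $Z_k$ of $k$ independent standard normals satisfies $\operatorname{Var}Z_k\le C/\log k$ and $Z_k-\sqrt{2\log k}\to0$ in $L^2$. Also, $\mathbb E|\theta_1|^k\le(k/d)^{k/2}$ and $\sigma(\theta_1\ge s)\le e^{-ds^2/2}$ for $s\ge0$.

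**(F2)** For $q\ge2$, a vector-valued element of the $k$-th Wiener chaos has $L^q$ norm at most $(q-1)^{k/2}$ times its $L^2$ norm [11]. The same holds for spherical harmonics of degree $k$, whose homogeneous extensions lie in that chaos. By Hölder's inequality with $q=2+\log(1/p)$, the $k$-th chaos component of an indicator of mean $p$ has norm at most $ep(1+\log(1/p))^{k/2}$.

**(F3)** A spherical harmonic $F_k$ of degree $k$ has average $P_k(s)F_k(u)$ on $\{\theta:\langle\theta,u\rangle=s\}$, for unit $u$. Here
$$P_k(s)=\mathbb E(s+i\sqrt{1-s^2}\,\zeta)^k,$$
where $\zeta$ is a coordinate of a uniform point on $S^{d-2}$. The polynomials $P_k(\theta_1)$ are orthogonal, with squared norms $1/D_k$. The sequence $D_k$ is increasing, and $D_k\ge(d/k)^k$ [12].

**(F4)** A polynomial $h$ of degree at most $K$ satisfies $\sup_{[-a,a]}|h'|\le(K^2/a)\sup_{[-a,a]}|h|$ (A. A. Markov).

Set $r=y-\langle w_0,x\rangle-\bar yN$. This function is positively homogeneous of degree one, with $\mathbb Er=0$ and $\mathbb E[xr]=0$. By (F1), $\|y\|_p+\|r\|_p\le C_pb$. With $\Sigma_j=\mathbb E[xx^\top\mid R_j]$, linearity of least squares gives, on cells of positive measure,
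$$\hat w_j=w_0+\bar ya_j+e_j,\qquad e_j=\Sigma_j^{-1}\mathbb E[xr\mid R_j].\tag{1}$$

### A.1 Analysis of the Teacher

**Lemma 1.** *We have $\kappa\ge\max\{c,1-C\log m/\sqrt m\}$. For every unit $u$ and $s\ge0$,*
$$\mathbb P(|\langle u,x\rangle|\ge s\mid\mathcal C_\ell)\ge\bar\Phi(s)^4/4 .$$

*Proof.* Put $A_\ell=\mathbb E[\mathbf 1_{\mathcal C_\ell}(xx^\top-I)]$ and $\bar w=\frac1m\sum_\ell w_\ell^\star$. Then $w_0-\bar w=\sum_\ell A_\ell w_\ell^\star$. The $A_\ell$ are supported on the span of the differences $v_k^\star-v_\ell^\star$, on which the symmetric group acts irreducibly. So $\sum_\ell A_\ell^2$ is the scalar $m\|A_1\|_F^2/(m-1)$ on that space. Cauchy–Schwarz gives
$$|w_0-\bar w|^2\le m^2\|A_1\|_F^2/(m-1).$$
The second chaos component of $\mathbf 1_{\mathcal C_1}$ has squared norm $\|A_1\|_F^2/2$. This is at most $\frac1{2m}-\frac1{m^2}$, the variance of the even part of the indicator. Hence
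$$|w_0-\bar w|^2\le\frac{m-2}{m-1}<\frac{m-1}m=|\bar w-w_\ell^\star|^2 .$$
By (F2), also $|w_0-\bar w|\le C\log m/\sqrt m$. Together these prove the bound on $\kappa$.

Let $z=V^{\star\top}x$ and $\eta=\bar\Phi(s)^2/2$, and choose $a$ with $\bar\Phi(a)=\eta/m$. Up to sign, $\langle u,x\rangle=u_0z_\ell+u_1z'$. Here $z'$ is standard normal and independent of $z_\ell$, and $u_0,u_1\ge0$ have sum at least one. Condition on $z_\ell\ge a$. Then $z_\ell,z'\ge s$ with probability at least $2\eta$, and some other $z_k$ exceeds $a$ with probability at most $\eta$. The required probability is thus at least $m\cdot(\eta/m)\cdot\eta$. ∎

The next lemma is a weighted variant of the derivative bounds in [8, 9]. For $z\sim\mathcal N(0,I_m)$, let $M(\delta)=\mathbb E\max_k(z_k+\delta_k)$. Then $p_\ell(\delta)=\partial_\ell M(\delta)$ is the probability that the maximizing index is $\ell$.

**Lemma 2.** *For $|\delta|_\infty\le2b$, $1\le i\le3$ and $\omega\in\mathbb R^m$,*
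$$\sum_{\ell,k_1,\dots,k_i}|\omega_\ell|\,|\partial_{k_1}\cdots\partial_{k_i}p_\ell(\delta)|\le Cb^i\Big(\sum_\ell p_\ell(\delta)\omega_\ell^2\Big)^{1/2}.$$

*Proof.* Let $H(a)=\prod_k\Phi(a-\delta_k)$ be the distribution function of $Z=\max_k(z_k+\delta_k)$. Put $\psi_k(a)=(\varphi/\Phi)(a-\delta_k)$. The joint law of $Z$ and the maximizing index $\ell^*$ is $H\psi_\ell\,da$. In particular, $p_\ell=\int H\psi_\ell\,da$.

Differentiate under the integral, and let $S=\{k_1,\dots,k_i\}\setminus\{\ell\}$. The differentiated integrand is bounded by
$$CH\psi_\ell\,(b+|a|)^{i-|S|}\prod_{k\in S}\psi_k .$$
The sum over $k_1,\dots,k_i$ is therefore at most $CH\psi_\ell(b+|a|+\sum_k\psi_k)^i$. Mills' ratio gives $\varphi(s)/\Phi(s)\le C(1+|s|)\log(1/\Phi(s))$ for all real $s$. Hence $\sum_k\psi_k\le C(b+|a|)\log(1/H)$, and the left side of the lemma is at most
$$C\,\mathbb E\Big[|\omega_{\ell^*}|\,(b+|Z|)^i\big(1+\log(1/H(Z))\big)^i\Big].$$
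Since $H(Z)$ is uniform on $[0,1]$, Hölder's inequality and (F1) finish the proof. ∎

### A.2 Analysis of the Initial Cells

**Lemma 3.** *If a closed convex cone $R$ contains a ball of radius $\rho\le1$ about a unit vector, then*
$$\mathbb E[xx^\top\mid R]\succeq\frac{c\rho^2}{\log(2/\gamma(R))}\,I .$$

*Proof.* Fix a unit $u$. Move the center of the ball by $\pm\rho u/2$ and normalize. For one sign, this gives a unit vector $a$ interior to $R$ with $|\langle a,u\rangle|\ge\rho/3$.

Condition on $x\in R$ and on the projection of $x$ to $a^\perp$. Then $\langle a,x\rangle$ is a standard normal restricted to some $[h,\infty)$. Its density is at most $C(1+h_+)$, so its variance is at least $c/(1+h_+^2)$. By the Gaussian tail bound,
$$\mathbb E[h_+^2\mid R]\le\mathbb E[\langle a,x\rangle^2\mid R]\le C\log(2/\gamma(R)).$$
Average the conditional variance of $\langle u,x\rangle$ and apply Jensen's inequality. ∎

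**Lemma 4.** *If $\log n\le d^{1/100}$, then w.h.p. every cell has positive measure, $|e_j|\le Cd^{-1/10}\log n$, and $|a_j|\le C\sqrt{\log n}$.*

*Proof.* Let $V=(v_1,\dots,v_n)$, and let $\chi$ be the indicator on $\mathbb R^n$ that coordinate $j$ is largest. For $F=1$ or $F=xr$, homogeneity gives
$$X:=n\int_{R_j}F\,d\gamma=n\int F(\sqrt d\,\theta)\chi(V^\top\theta)\,d\sigma .$$
The mean of $X$ is $1$ in the first case and $0$ in the second. Replacing $\chi$ by its $k$-th chaos component $\chi_k$ gives the $k$-th chaos component $X_k$ of $X$ as a function of $V$. By Mehler's formula,
$$\mathbb E|X_k|^2=n^2\,\mathbb E[\chi_k^2]\,I_k,\qquad I_k=\iint\langle F(\sqrt d\,\theta),F(\sqrt d\,\theta')\rangle\langle\theta,\theta'\rangle^k\,d\sigma\,d\sigma .$$
For $F=1$, we have $I_k\le\mathbb E|\theta_1|^k$. For $F=xr$, Cauchy–Schwarz gives $I_k\le d\|r\|_2^2\,\mathbb E|\theta_1|^{k+1}$. Since $\mathbb Er=0$, in this case we also have
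$$I_1\le d^{-1}\|\mathbb E[r(xx^\top-I)]\|_F^2\le2\|r\|_2^2/d .$$

Put $q=\lceil d^{1/100}\rceil$. In both cases, $I_k\le Cb^2(q+1)^kd^{-k/4}$ for $1\le k\le q$. Both parts of (F2) now give
$$(\mathbb E|X_k|^q)^{1/q}\le Cb\big((q+1)^{3/2}d^{-1/8}\big)^k .$$
These bounds sum to at most $Cb\,d^{-0.11}$. The remaining components satisfy
$$\sum_{k>q}\mathbb E|X_k|^2\le Cnb^2d\,(q/d)^{q/2}\le e^{-3q}/d .$$
Thus $|X-\mathbb EX|\le d^{-1/10}$ except with probability $2e^{-3q}$. A union bound shows that w.h.p. $\gamma(R_j)\ge1/(2n)$ and $|\mathbb E[xr\mid R_j]|\le2d^{-1/10}$ for all $j$.

W.h.p. we also have $||v_j|/\sqrt d-1|\le0.01$ and $|\langle v_j,v_k\rangle|\le0.01d$ for all $j\ne k$. Then $R_j$ contains the ball of radius $1/2$ about $\hat v_j$, and Lemma 3 gives $\Sigma_j\succeq cI/\log n$. The claims follow from (1) and $a_j^\top\Sigma_ja_j\le\mathbb EN^2\le2$. ∎

For the rest of this subsection, assume $n_0\le n\le\exp(d^{2/3})$, with $n_0$ a large absolute constant. Call $v$ *regular* if $\lambda=|v|/\sqrt d$ satisfies $|\lambda-1|\le d^{-1/8}$. W.h.p. all $v_j$ are regular. Given $v_j=v$, a point $x$ lies in $R_j$ with probability $\Phi(\langle v,\theta\rangle)^{n-1}$. Define the *averaged cell* as the probability measure
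$$d\mathbb P_v=\pi_v^{-1}\Phi(\langle v,\theta\rangle)^{n-1}d\gamma ,$$
and define the *height* $t=t(x)=\sqrt d\,\langle\hat v,\theta\rangle$.

**Lemma 5.** *For regular $v$, we have $\pi_v\ge n^{-1.1}$ and*
$$\mathbb P_v\big(|\lambda t-T|>(2\log T+s)/T\big)\le2e^{-s/3}\qquad(s\ge0).$$

*Proof.* Under $\gamma$, the height has density $c_d(1-t^2/d)^{(d-3)/2}$, with $c_d\ge c$. Integrating over $[T/\lambda,T/\lambda+1]$, where $\Phi(\lambda t)^{n-1}\ge c$, gives the first claim.

Under $\mathbb P_v$, the density of $t$ is log-concave, with logarithmic derivative
$$(n-1)\lambda\frac{\varphi(\lambda t)}{\Phi(\lambda t)}-\frac{(d-3)t}{d-t^2}.$$
This is at most $-T/2$ at $\lambda t=T$. It is at least $cT^2-2T\ge T/2$ at $\lambda t=T-2\log T/T$. The density therefore decays at rate at least $T/2$ outside these two points. ∎

**Lemma 6.** *Let $F$ be a fixed function with values in a Euclidean space, with $\|\langle u,F\rangle\|_{100}\le1$ for every unit $u$. With probability at least $1-C\exp(-n^c)-C\exp(-d^c)$, all cells have positive measure and*
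$$|\mathbb E[F\mid R_j]-\mathbb E_{v_j}F|\le n^{-1/4}\qquad\text{for all }j.$$

*Proof.* For $|\psi|\le1$, Hölder's inequality gives
$$\Big|\int F\psi\,d\gamma\Big|\le\|\psi\|_1^{0.99}.\tag{2}$$
Condition on a regular $v_j=v$. Let $R'$ be the set of $x$ such that $\langle v,\theta\rangle\ge0.99T$ and $\langle v,\theta\rangle\ge\langle v_k,\theta\rangle$ for every $k\ne j$ with $|v+v_k|^2\le2.02d$. Then
$$\mathbb E\gamma(R'\triangle R_j)\le\Phi(0.99T)^{n-1}+ne^{-cd}\le\exp(-n^{0.01})+ne^{-cd}.\tag{3}$$
A point that $v_k$ excludes from $R'$ satisfies $\langle v+v_k,\theta\rangle\ge1.98T$. By (F1), such points have measure at most $n^{-1.94}$. By (2), changing $v_k$ changes $X=\int_{R'}F\,d\gamma$ by at most $2n^{-1.92}$.

Efron–Stein gives $\mathbb E|X-\mathbb EX|\le2n^{-1.42}$. Bounded differences then gives $|X-\mathbb EX|\le n^{-1.4}$, except with probability $\exp(-cn^{0.04})$. By (3) and Markov's inequality, we may also assume $\gamma(R'\triangle R_j)\le n^{-2}$. So
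$$\Big|\int_{R_j}F\,d\gamma-\pi_v\mathbb E_vF\Big|\le2n^{-1.4},$$
and the same holds for $F=1$. Lemma 5 and (2) give $\pi_v\ge n^{-1.1}$ and $|\mathbb E_vF|\le n^{0.011}$. Take the ratio, and then a union bound over $j$. ∎

By symmetry,
$$\Sigma_v:=\mathbb E_v[xx^\top]=\beta_\parallel\hat v\hat v^\top+\beta_\perp(I-\hat v\hat v^\top).$$
Here $\beta_\parallel=\mathbb E_vt^2\in[T^2/2,2T^2]$ and $\beta_\perp=(d-\beta_\parallel)/(d-1)\in[1/2,2]$. Apply Lemma 6 to constant multiples of $xx^\top-I$ (in Frobenius norm), $xr/b$ and $xN$. With the probability stated there, for all $j$,
$$\Sigma_j\succeq I/4,\qquad e_j=\Sigma_{v_j}^{-1}\mathbb E_{v_j}[xr]+O(bn^{-1/5}),\qquad a_j=\alpha_j\hat v_j+O(n^{-1/5}).\tag{4}$$
The errors are in Euclidean norm, and Lemma 5 gives
$$\alpha_j=\frac{\sqrt d\ \mathbb E_{v_j}t}{\mathbb E|x|\ \mathbb E_{v_j}t^2}=\frac{1+O(T^{-2}\log T+d^{-1/8})}{T}.\tag{5}$$

### A.3 From Cells to Shifted Gaussians

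In this subsection, $\log n>d^{1/100}$ and $\tau\le b$. Thus $d^{1/200}\le T\le\sqrt b\,d^{1/4}$. Put $T_j=T\sqrt d/|v_j|$.

**Lemma 7.** *Let $F(x)=xr(x)$. W.h.p., for all $j$ and all $\xi\in\mathbb R^d$,*
$$|\langle\xi,\mathbb E_{v_j}F\rangle|\le4\sup_{|s|\le T_j}|\langle\xi,\mathbb EF(s\hat v_j+x)\rangle|+d^{-2}|\xi| .$$

*Proof.* Write $v=v_j$ and condition on its regular length, so that $\hat v$ is uniform. Let $G(t)$ be the average of $F$ over $\{|x|=\sqrt d,\ \langle\hat v,x\rangle=t\}$. For $|s|\le T_j$ and $X=s\hat v+x$, define the positive functionals
$$\Lambda_*h=\mathbb E_vh(t),\qquad\Lambda_sh=\mathbb E\big[d^{-1}|X|^2h(t(X))\big].$$
Homogeneity and symmetry about $\hat v$ give $\mathbb E_vF=\Lambda_*G$ and $\mathbb EF(X)=\Lambda_sG$. Each of these functionals satisfies $\Lambda1\le2$ and
$$|\Lambda h|\le Cn^4\|h(t)\|_2,\qquad\Lambda|t|^k\le(CT)^k\quad(1\le k\le T^2).\tag{6}$$
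For $\Lambda_*$, this follows from Lemma 5. For $\Lambda_s$, the density of $X$ relative to $\gamma$ has $L^2$ norm $e^{s^2/2}\le n^4$. Moreover, $|t(X)|\le2|\langle\hat v,X\rangle|$ unless $|X|<\sqrt d/2$. That event has probability at most $e^{-cd}$, while $|t|^k\le d^{k/2}=e^{o(d)}$.

Expand $F(\sqrt d\,\theta)=\sum_kF_k(\theta)$ in spherical harmonics. The squared $L^2(\sigma)$ norms sum to $d\|r\|_2^2\le Cdb^2$. By (F3),
$$G(t)=\sum_kP_k(t/\sqrt d)F_k(\hat v)\quad\text{in }L^2 .$$
Split this sum at $K=\lceil\log^2d\rceil$ and $K'=\lceil\log n\rceil$.

*High degrees.* We have $\mathbb E_{\hat v}\|G_{>K'}(t)\|_2^2\le Cdb^2/D_{K'}\le n^{-20}$. So $\|G_{>K'}(t)\|_2\le n^{-8}$ except with probability $n^{-4}$. By (6), every $\Lambda$ then satisfies $|\Lambda G_{>K'}|\le d^{-3}$.

*Middle degrees.* For $K<k\le K'$, apply (F2) with $q=4K'/k$. Except with probability $e^{-kq}\le n^{-4}$,
$$|F_k(\hat v)|\le Cb\sqrt d\,(CT^2/k)^{k/2}.$$
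By (F3), $|P_k(t/\sqrt d)|\le(C(|t|+\sqrt k)/\sqrt d)^k$, so (6) gives $\Lambda|P_k(t/\sqrt d)|\le(CT/\sqrt d)^k$. Since $\tau^2\le2\log d$, these degrees contribute at most
$$Cb\sqrt d\sum_{k>K}(C\tau^2/k)^{k/2}\le d^{-3}.$$
The failure probabilities in these two steps sum over $j,k$ to at most $n^{-2}$.

*Low degrees.* Let $h=\langle\xi,G_{\le K}\rangle$ and $S=\sup_{[-T_j,T_j]}|h|$. Put $\eta=K^2/T_j\le d^{-1/300}$. Iterating (F4) in Taylor's formula gives
$$|h(t)-h(s)|\le S(e^{\eta|t-s|}-1)\qquad(|s|\le T_j,\ t\in\mathbb R).$$
Taking $s=T_j$ and using Lemma 5 yields $|\Lambda_*h|\le2S$. For $\Lambda_s$, on the event $|X|\ge\sqrt d/2$ we have
$$|t(X)-s|\le2|\langle\hat v,x\rangle|+\big||x|-\sqrt d\big|+Cb .$$
The two random terms are subgaussian with absolute constants, and $\eta b\to0$. The complementary event contributes at most $Se^{2\eta\sqrt d-cd}$. Since $\Lambda_s1=1+s^2/d$, we obtain $|\Lambda_sh-h(s)|\le S/2$. Hence $S\le2\sup_s|\Lambda_sh|$, and $|\Lambda_*h|\le4\sup_s|\Lambda_sh|$. Restoring the other degrees costs at most $10d^{-3}|\xi|$. ∎

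Call $\xi$ *flat* if $|V^{\star\top}\xi|_\infty\le b$, $|W^{\star\top}\xi|_\infty\le b$ and $|\xi|\le\sqrt d$. Put $\bar r(\mu)=\mathbb Er(\mu+x)$ and
$$\varepsilon_0=b^4\big(\tau e^{-(b-\tau)^2/10}+d^{-1/5}\big).$$

**Lemma 8.** *W.h.p. the following holds for all $j$ and all $\mu=s\hat v_j$ with $|s|\le T_j$. The vector $\mu/2$ is flat, and every flat $\xi$ satisfies*
$$|\bar r(\mu)|+|\langle\xi,\nabla\bar r(\mu)\rangle|\le C\varepsilon_0 .$$

*Proof.* The distance from a standard normal vector in $\mathbb R^m$ to $[-b,b]^m$ is 1-Lipschitz, with second moment at most $me^{-b^2/2}=1$. It therefore exceeds $T+2$ with probability at most $e^{-T}/n$. Apply this to every $V^{\star\top}v_j$ and $W^{\star\top}v_j$. W.h.p., each of $\delta=V^{\star\top}\mu$ and $\omega=W^{\star\top}\mu$ is then a sum of two vectors:

- one with sup norm at most $2bT/\sqrt d\le d^{-1/5}$;
- one with Euclidean norm at most $(T+2)T_j/|v_j|\le\min\{2\tau,\tau+\frac12\}$.

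In particular, $|\delta|_\infty,|\omega|_\infty\le\tau+1\le2b$, so $\mu/2$ is flat.

At most $4b^2$ coordinates of $\delta$ exceed $2$ in absolute value. Fix $a\in[0,1]$ and $\ell$. For $m$ above an absolute constant, there is thus a set $S\not\ni\ell$ of at least $m/2$ indices with $a\delta_k\ge-2$. Since $\mathbb E\max_{k\in S}z_k\ge b-C$, Gaussian concentration gives
$$p_\ell(a\delta)\le\mathbb P\big(z_\ell-\max_{k\in S}z_k\ge-\tau-3\big)\le e^{-(b-\tau-C)_+^2/4}\le Ce^{-(b-\tau)^2/5}.$$
The final bound is trivial for bounded $m$. Using the decomposition again,
$$\Big(\sum_\ell p_\ell(a\delta)(\delta_\ell^2+\omega_\ell^2)\Big)^{1/2}\le C\varepsilon_0/b^4 .\tag{7}$$

Let $Y(\mu)=\mathbb Ey(\mu+x)$ and $B=V^{\star\top}W^\star$. The entries of $B$ lie in $[-1,1]$. Gaussian integration by parts gives, for every $\mu\in\mathbb R^d$,
$$Y(\mu)=\langle\omega,\nabla M(\delta)\rangle+\langle B,\nabla^2M(\delta)\rangle .$$
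With $\delta'=V^{\star\top}\xi$ and $\omega'=W^{\star\top}\xi$, it follows that
$$\nabla^2Y(a\mu)[\mu,\xi]=\nabla^2M[\omega,\delta']+\nabla^2M[\delta,\omega']+a\nabla^3M[\delta,\omega,\delta']+\nabla^4M[\delta,\delta',B],$$
where the derivatives of $M$ are evaluated at $a\delta$. In each term, use the first argument as the weight in Lemma 2, and bound the other arguments entrywise. By (7), each term is at most $C\varepsilon_0$ in absolute value.

The Hessian of $\mu\mapsto\mathbb EN(\mu+x)$ has norm at most $\mathbb E|\mu+x|^{-1}/\mathbb E|x|\le C/d$. Its contribution to $\nabla^2\bar r(a\mu)[\mu,\xi]$ is at most $CbT/\sqrt d\le C\varepsilon_0$. Hence $|\nabla^2\bar r(a\mu)[\mu,\xi]|\le C\varepsilon_0$. Since $\bar r(0)=0$ and $\nabla\bar r(0)=0$, integrating in $a$ bounds the gradient term. Taylor's formula with $\xi=\mu/2$ bounds $\bar r(\mu)$. ∎

### A.4 Proofs of the Theorems

**Proof of Theorem 1.** (a) If $\log n\le d^{1/100}$, Lemma 4 and (F1) give
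$$\big\|\max_j|\langle e_j,x\rangle|\big\|_2\le C(\log n)^{3/2}d^{-1/10}\le Cd^{-0.08}.$$

Otherwise, work on the events of (4) and Lemmas 7 and 8. Let $\xi$ be flat with $|\langle\hat v_j,\xi\rangle|\le T$, and set
$$\xi'=\Sigma_{v_j}^{-1}\xi=\beta_\perp^{-1}\xi+(\beta_\parallel^{-1}-\beta_\perp^{-1})\langle\hat v_j,\xi\rangle\hat v_j .$$
Since $T_j\hat v_j/2$ is flat, so is $\xi'/C$. For $\mu=s\hat v_j$ with $|s|\le T_j$, we also have $|\langle\xi',\mu\rangle|\le TT_j/\beta_\parallel\le C$. Now
$$\mathbb E[(\mu+x)r(\mu+x)]=\mu\bar r(\mu)+\nabla\bar r(\mu).$$
So Lemma 8, Lemma 7 applied to $\xi'$, and (4) give $|\langle e_j,\xi\rangle|\le C\varepsilon_0$. By scaling, every $x$ satisfies
$$\max_j|\langle e_j,x\rangle|\le C\varepsilon_0\max\Big\{\frac{|V^{\star\top}x|_\infty}b,\ \frac{|W^{\star\top}x|_\infty}b,\ \frac{|x|}{\sqrt d},\ \frac{\max_j|\langle\hat v_j,x\rangle|}T\Big\}.$$
The last maximum has bounded $L^2$ norm by (F1). This proves (a).

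(b) Let $u_\ell$ be the direction of $w_0-w_\ell^\star$. By (1),
$$|\hat w_j-w_\ell^\star|\ge\kappa-|e_j|-|\bar y|\,|\langle a_j,u_\ell\rangle| .$$
Part (a) bounds $|e_j|=\|\langle e_j,x\rangle\|_2$. Lemma 4 or (4) gives $|a_j|\le Cd^{1/200}$. The law of $a_j$ is rotation invariant, so $|\langle a_j,u_\ell\rangle|\le d^{-1/8}|a_j|$ for all $j,\ell$, except with probability $2nm\exp(-d^{3/4}/2)$. The last term is thus at most $Cd^{-c}$, which we absorb into $\varepsilon$. Lemma 1 bounds $\kappa$.

(c) The first claim follows from (a) by taking convex combinations. On $\mathcal C_\ell$ we have $y-\langle w_0,x\rangle=\langle w_\ell^\star-w_0,x\rangle$. So Lemma 1 gives $\|y-\langle w_0,x\rangle\|_2\ge c$, and the second claim follows. ∎

**Proof of Theorem 2.** Here $T\ge d^{1/4}$. Fix $\ell$, let $J$ maximize $\langle v_j,v_\ell^\star\rangle$, and put $v=v_J$. The component $v_\perp$ orthogonal to $v_\ell^\star$ is standard normal in that hyperplane. W.h.p., $|\langle v,v_\ell^\star\rangle-T|\le1$, and the quantities
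$$\big||v_\perp|-\sqrt d\big|,\qquad|V^{\star\top}v_\perp|_\infty,\qquad|W^{\star\top}v_\perp|_\infty$$
are all at most $d^{1/10}$.

Let $D=(y-\langle w_\ell^\star,x\rangle)^2$, which vanishes on $\mathcal C_\ell$. Least squares is an orthogonal projection, so
$$|\hat w_J-w_\ell^\star|^2\le\mathbb E[D\mid R_J]/\lambda_{\min}(\Sigma_J).\tag{8}$$

Fix $s\in[(T-1)/|v|,1)$. Write $\theta=s\hat v+\sqrt{1-s^2}\,\theta'$, with $\theta'$ uniform on the unit sphere of $v^\perp$. If $\theta\notin\mathcal C_\ell$, then
$$\sqrt{d-2}\,\max_k\langle v_k^\star-v_\ell^\star,\theta'\rangle\ge\Delta:=\frac{\sqrt{d-2}\,(T-1)(T-2d^{1/10})}{|v|\sqrt{|v|^2-(T-1)^2}}.$$
The left side has mean at most $b$, because a standard normal vector in $v^\perp$ has mean length at least $\sqrt{d-2}$. Spherical concentration gives
$$\mathbb P\big(x\notin\mathcal C_\ell\mid\langle\hat v,\theta\rangle=s\big)\le Ce^{-c(\Delta-b)_+^2}.\tag{9}$$

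*Case 1: $\log n\le d^{2/3}$.* Here $\Delta\ge\tau(1-d^{-1/8})$, so $\Delta-b\ge(\tau-b)/2-1$. By (9) and Lemma 5,
$$\mathbb P_v(x\notin\mathcal C_\ell)\le Ce^{-c(\tau-b)^2}+Ce^{-cT}.$$
Write $x=(|x|/\sqrt d)(t\hat v+\sqrt{d-t^2}\,\theta')$. Since $|W^{\star\top}\hat v|_\infty\le3T/\sqrt d$, the $L^4(\mathbb P_v)$ norm of $|W^{\star\top}x|_\infty$ is at most $C(\tau+b)\le C\tau$. As $D\le4|W^{\star\top}x|_\infty^2$, Cauchy–Schwarz yields
$$\mathbb E_vD\le C\tau^2\big(e^{-c(\tau-b)^2}+e^{-cT}\big).$$
Apply Lemma 6 to $D/(Cb^2)$, and use $\Sigma_J\succeq I/4$ from (4). Since $\tau\le b+(\tau-b)$, inequality (8) gives $|\hat w_J-w_\ell^\star|\le\varepsilon'$ after decreasing $c$.

*Case 2: $\log n>d^{2/3}$.* Now $d\le T^3$ and $|v|^2\le(T+1)^2+2d$. Therefore
$$\Delta\ge\frac{c\sqrt d\,T^2}{\sqrt{(T^2+d)(T+d)}}\ge c\sqrt T .$$
Put $T_-=T-T^{-1/2}$ and $U_j=\{x:\langle v_j,\theta\rangle\ge T_-\}$. By (9), $\mathbb P(x\notin\mathcal C_\ell\mid U_J)\le e^{-cT}$.

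The cell $R_J$ is the one containing $v_\ell^\star$. When taking expectations of rotation-invariant quantities, we may replace $v_\ell^\star$ by an independent uniform direction. That direction selects cell $j$ with probability $\gamma(R_j)$. Hence
$$\mathbb E\frac{\gamma(U_J)}{\gamma(R_J)}\le n\bar\Phi(T_-)\le e^{\sqrt T},\qquad\mathbb E\frac{\gamma(R_J\setminus U_J)}{\gamma(R_J)}=\Phi(T_-)^n\le e^{-2T}.$$
W.h.p. these ratios are at most $e^{2\sqrt T}$ and $e^{-T}$ respectively. Since $D\le2|x|^2$ and $|x|$ is independent of $\theta$,
$$\mathbb E[D\mid R_J]\le2d\big(e^{2\sqrt T-cT}+e^{-T}\big).$$

It remains to bound $\Sigma_J$. Given that the second largest of the scores $\langle v_j,v_\ell^\star\rangle$ equals $a$, the largest has density at most $C(1+a_+)$. Their gap therefore exceeds $e^{-\sqrt T}$, except with probability $CTe^{-\sqrt T}$. Also, $\max_j|v_j|\le\sqrt d+2T\le T^2$ w.h.p. So $R_J$ contains the ball of radius $\rho=e^{-2\sqrt T}$ about $v_\ell^\star$, and $\gamma(R_J)\ge(c\rho)^d$. Lemma 3 gives $\lambda_{\min}(\Sigma_J)\ge e^{-5\sqrt T}$. By (8), $|\hat w_J-w_\ell^\star|\le e^{-cT}\le\varepsilon'$.

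*The loss.* Take a union bound over $\ell$, writing $J_\ell$ for the corresponding index. If $\varepsilon'<1/2$, these indices are distinct. Give expert $J_\ell$ the router vector $v_\ell^\star$, and give all other experts the vector $\frac1m\sum_kv_k^\star$. Almost every point of $\mathcal C_\ell$ is then routed to $J_\ell$, and (F1) gives $\widehat{\mathcal L}\le Cb^2\varepsilon'^2$. If $\varepsilon'\ge1/2$, keep the initial router, whose loss is at most $\frac12\|y\|_2^2\le Cb^2$. ∎

**Proof of Theorem 3.** (a) Since $b\le T$ and $n\to\infty$, equations (4) and (5) give, with probability tending to one and uniformly in $j$,
$$\langle a_j,x\rangle=\big(1+o(1/b)\big)\frac{|x|}{\sqrt d}\,\frac{\langle v_j,\theta\rangle}T+\langle u_j,x\rangle,\qquad|u_j|\le Cn^{-1/5}.$$
By (F1), $\|\max_j|\langle u_j,x\rangle|\|_2\le CTn^{-1/5}=o(1/b)$. Under the joint law of the router and $x$, the variables $\langle v_j,\theta\rangle$ are independent standard normals, independent of $|x|$. So (F1) and Markov's inequality give, in probability,
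$$b\,\big\|\max_j\langle a_j,x\rangle-1\big\|_2\to0,\qquad b\,\big\|\min_j\langle a_j,x\rangle+1\big\|_2\to0 .$$
Recall that $|\bar y|\le Cb$. By Theorem 1(a), the endpoints of the interval
$$\big[\min_j\langle\hat w_j,x\rangle,\ \max_j\langle\hat w_j,x\rangle\big]$$
are therefore within $o(1)$ in $L^2$ of $\langle w_0,x\rangle\mp|\bar y|$, in probability. The best gate outputs the point of this interval nearest to $y$. The distance to an interval is 1-Lipschitz in each endpoint, which proves (a).

(b) Passing to a subsequence, we may assume that $n\to\infty$ or that $n$ is constant. In the first case, Lemma 1 shows that $|y-\langle w_0,x\rangle|\ge|\bar y|+1$ with probability bounded below, and (a) applies. In the second, every top-1 router has pointwise error at least $\min_{j,\ell}|\langle\hat w_j-w_\ell^\star,x\rangle|$. On the event of Theorem 1(b), a union bound shows that this exceeds $c/n^2$ with probability at least $1/2$ over $x$.

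(c) Here $y=\max_\ell\langle v_\ell^\star,x\rangle$ has the law of $Z_m$. The trained loss is at most the loss of the initial router with experts $v_j/\sqrt d$. That model outputs $(|x|/\sqrt d)Z'$, where $Z'=\max_j\langle v_j,\theta\rangle$ has the law of $Z_m$ and is independent of $x$. Therefore
$$2\,\mathbb E\widehat{\mathcal L}\le4\operatorname{Var}Z_m+2\,\mathbb E\big(|x|/\sqrt d-1\big)^2\,\mathbb EZ_m^2\le\frac C{\log m}+\frac{C\log m}d\le\frac{C}{\log m}.\qquad∎$$
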